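# Random Folding with Filtering: The Cost of Nearly Duplicate Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly duplicate search is Euclidean near neighbor search with a promise that the query differs from its neighbor by a sparse or compressible vector. We determine how much this promise is worth. For $N$ arbitrary points in any dimension, radius $R$ and any fixed approximation factor $1+\epsilon$, the number of hash tables needed to detect a difference $z$ is governed by

$$\Phi(z)=\sum_i\ln\big(1+z_i^2\ln N/R^2\big).$$

We give an algorithm with $e^{O(\Phi)}\operatorname{polylog}N$ tables, and we show for every $z$ that any bucket based method, even a data dependent one, has cost $e^{\Omega(\Phi)}$. When the difference lies in an $\ell_p$ ball of radius $O(R)$ with $p<2$, the optimal cost is $\exp(\Theta((\ln N)^{p/2}))$. This gives almost linear space and subpolynomial query time, in place of the polynomial overhead of general Euclidean hashing. For $S$-sparse differences with $1\ll S\ll\ln N$, the optimal cost is $(\ln N/S)^{(1+o(1))S}$.

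## Introduction

Hashing is the standard tool for near neighbor search in high dimension. Given $N$ points and a factor $c>1$, the best known Euclidean methods have time and space overhead $N^{1/(2c^2-1)+o(1)}$ (Andoni and Razenshteyn 2015), which approaches a linear scan as $c\to1$. A duplicate, however, often differs from its original mainly in a few attributes. Lin et al. (2012) therefore called $x$ an $(R,S)$-nearly duplicate of $q$ if $|x-q|_2\le R$ and $|x-q|_0\le S$, and also proposed differences in a small $\ell_p$ ball with $p\le1$. Their goal was to return all nearly duplicates and no distant objects. They gave no bound on the query time, and their analysis of false positives uses the restricted isometry property, which controls only sparse differences.

We ask which shapes of the difference make this search easy, and exactly how easy. We assume nothing about the dataset or its dimension, and the approximation factor is an arbitrary constant $c=1+\epsilon$.

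Our algorithm, *Random Folding with Filtering* (RFF), subtracts a landmark and then applies a random piecewise linear map to each coordinate. The map cancels the large coordinates of the difference without knowing where they are. One stored number per object then certifies that the cancelled part was short. A lower bound for each individual difference vector shows that the logarithm of the cost is optimal up to a constant factor and an additive $O(\ln\ln N)$. For sparse differences, the leading constant is optimal too. In particular, subpolynomial cost is possible exactly when deleting $o(\ln N)$ coordinates of the difference leaves a vector of norm $o(R)$.

Section 2 discusses earlier work. Section 3 describes and analyzes RFF, Section 4 proves the lower bounds and compares them with the algorithm, and Section 5 concludes.

## Related Work

Locality sensitive hashing achieves the exponent $1/c^2$ (Andoni and Indyk 2008). Data dependent hashing improves it (Andoni et al. 2014; Andoni and Razenshteyn 2015), and Andoni et al. (2017) give the time–space trade-off. Without a promise on the difference, polynomial preprocessing and query time $N^{o(1)}$ for every $c>1$ would refute the Strong Exponential Time Hypothesis (Rubinstein 2018).

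The sparsity condition alone is dictionary look-up with $S$ mismatches. The errata tree of Cole, Gottlieb, and Lewenstein (2004), as refined by Bibbens, Borevitz, and McCauley (2026), has query overhead about $3^S\binom{\log N}{S}$. Cohen-Addad, Feuilloley, and Starikovskaya (2019) prove pointer machine lower bounds for the exact problem. Errata trees ignore the sizes of the mismatches, and they need all other coordinates to agree exactly. Har-Peled and Mahabadi (2017) allow noise in the other coordinates, using $N^{\delta}$ near neighbor queries. They discard the corrupted coordinates, so their answer may be arbitrarily far from the query. We know of no earlier subpolynomial bound for the $\ell_p$ promise in unrestricted dimension.

We borrow several tools. Lemma 1 combines the projected blocks of Andoni and Indyk (2008) with the rounding scheme of Kindler et al. (2008). Recentering inside a coarse bucket comes from Andoni et al. (2014), truncated distances from Har-Peled and Mahabadi (2017), and Fourier features from Rahimi and Recht (2007). In compressed sensing, $\Phi$ is known as the log-sum penalty (Candès, Wakin, and Boyd 2008).

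## Algorithm

Let $\mathcal D\subset\mathbb R^m$ contain at most $N$ objects, where $N$ is sufficiently large, and put $L=\ln N$. Fix $\epsilon\in(0,1]$ and $c=1+\epsilon$. Constants may depend on $\epsilon$. We use the real RAM with floor, trigonometric functions and exact sampling. For a difference $z$, let $s_i=Lz_i^2/R^2$ and

$$\Phi(z)=\sum_i\ln(1+s_i),\qquad T(z)=\sum_i\min(1,s_i),\qquad \Delta(z)=T\ln\Big(e+\frac{\Phi}{T}\Big),$$

with $\Delta(0)=0$. The quantity $\Delta$ will be our error term. Since $T\le\Phi/\ln2$ and $\ln(e+t)\le1+t/e$, we have $T\le\Delta\le2\Phi$. We will also use that $t\ln(e+\varphi/t)$ increases in both $t$ and $\varphi$.

RFF has two stages. The first leaves each point with $O(L)$ large coordinates, and the second folds those coordinates and filters. Both use a Euclidean hash function that loses only a polylogarithmic factor on very close pairs.

### Random Projection with Table Look-up

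**Lemma 1.** *There is an absolute constant $C_0$ such that for every $\rho>0$ some random function $h$ on $\mathbb R^m$ satisfies:*

*(a) if $|u-v|_2\ge\rho$, then $\Pr[h(u)=h(v)]\le N^{-7}$;*

*(b) if $|u-v|_2^2\le\rho^2/40$, then $\Pr[h(u)=h(v)]\ge L^{-C_0}\exp(-C_0L|u-v|_2^2/\rho^2)$.*

*Its space and expected construction time are $O(mL+N)$. A value has $O(L)$ words and takes $O(mL)$ time to compute.*

*Proof.* Let $M=\lceil L\rceil$, $d=\lfloor L/(2\ln 2M)\rfloor$ and $J=\lceil30L/d\rceil=O(\ln L)$, so that $30L\le Jd\le31L$. The function $h$ concatenates $J$ independent blocks.

A block draws a standard Gaussian matrix $U\in\mathbb R^{m\times d}$ and sets $\bar u=\lfloor MU^\top u/\rho\rfloor/M$. It also draws independent uniform pairs $(b_k,\xi_k)\in[0,1)^d\times[0,1)$ for $k\ge1$. Say that $\bar u$ *accepts* $k$ if $\xi_k<\prod_j\sin^2\pi(\bar u_j-b_{k,j})$. The block outputs $(k,\lfloor\bar u-b_k\rfloor)$ for the first accepted $k$. This $k$ depends only on $\bar u$ modulo 1, so we tabulate $k$ and $b_k$ for the $M^d$ residues. Each residue needs $2^d$ trials in expectation, and $(2M)^d\le\sqrt N$. The resource bounds follow.

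(a) A collision forces each of the $Jd$ projections of $(u-v)/\rho$ to have absolute value below $1+1/M\le5/4$. These are independent Gaussians of variance at least 1. The probability is therefore at most $0.79^{30L}\le N^{-7}$.

(b) Let $f(t)=\sqrt2\sin\pi t$ on $[0,1]$ and $f=0$ elsewhere. Let $F$ be the probability density $\prod_jf(t_j)^2$ on $\mathbb R^d$, and put $\delta=\bar v-\bar u$. Given $U$, an index is accepted by at least one of the two points with probability at most $2\cdot2^{-d}$. It is accepted by both, with equal floors, with probability $2^{-d}\int\min(F,F(\cdot+\delta))$. By Cauchy–Schwarz, the block collides with probability at least

$$\frac12\int\min(F,F(\cdot+\delta))\ge\frac14\Big(\prod_j\langle f,f(\cdot+\delta_j)\rangle\Big)^2 .$$

Since $\|f\|_2=1$ and $\|f'\|_2=\pi$, each inner product is at least $1-\pi^2\delta_j^2/2$. The $\delta_j$ are independent, and $\mathbb E\delta_j^2\le2\eta$, where $\eta=|u-v|_2^2/\rho^2+M^{-2}\le1/20$. By Jensen's inequality, a block collides with probability at least $\frac14(1-\pi^2\eta)^{2d}\ge\frac14e^{-4\pi^2d\eta}$. Multiplying over the $J$ blocks proves (b). □

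### Landmark Based Sparse Representation

Define

$$w=\frac{\epsilon R}{640\sqrt L},\qquad \beta=\Big(\frac{640}{\epsilon}\Big)^2,\qquad T_w(z)=\sum_i\min\Big(1,\frac{z_i^2}{w^2}\Big)\le\beta T(z).$$

Draw independent standard Gaussians $\omega_i$, and let

$$\psi(x)=\big(\cos(\omega_ix_i/w),\ \sin(\omega_ix_i/w)\big)_{i\le m}.$$

Let $h_1$ be given by Lemma 1 on $\mathbb R^{2m}$ with $\rho=10\sqrt L$. The *landmark* of a point is the first object of $\mathcal D$ with the same value of $h_1\circ\psi$, if one exists.

**Lemma 2.** *Let $x\in\mathcal D$ and $T_w(x-q)\le L/2$. With probability at least $\frac12L^{-C_0}e^{-C_0T_w(x-q)}-2N^{-6}$, the points $x$ and $q$ have the same landmark $y$, and at most $901L$ coordinates satisfy $\max(|x_i-y_i|,|q_i-y_i|)>w$.*

*Proof.* For two points with difference $z$, the squared distance between their images under $\psi$ is a sum of independent terms in $[0,4]$, with means $2(1-e^{-z_i^2/2w^2})$. Its expectation lies between $0.78\,T_w(z)$ and $2T_w(z)$.

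If $T_w(z)>300L$, the Chernoff bound makes this sum at least $117L\ge\rho^2$, except with probability $e^{-234L/32}\le N^{-7}$. Apply Lemma 1(a) and a union bound. Except with probability $2N^{-6}$, the landmark $y$ of $x$ satisfies $T_w(x-y)\le300L$.

By Markov's inequality, with probability at least $1/2$ we have $|\psi(x)-\psi(q)|_2^2\le4T_w(x-q)\le\rho^2/40$. Lemma 1(b) then gives the stated probability that $q$ also has landmark $y$. Finally, $T_w(q-y)\le2T_w(q-x)+2T_w(x-y)\le601L$, and the number of large coordinates is at most $T_w(x-y)+T_w(q-y)$. □

### Random Folding with Filtering

Independently for each coordinate $i$, draw:

- a uniform sign $\chi_i$;
- a length $\ell_i=2^jw$, where $j\ge1$ has probability proportional to $4^{-j}j^{-2}$;
- a phase $\theta_i\in[-\ell_i,\ell_i]$ with density $[2(w+|\theta|)\ln(1+\ell_i/w)]^{-1}$.

The normalizing sum for the lengths lies in $[1/4,1]$. Thus $j$ has probability at least $4^{-j}j^{-2}$, and $\mathbb E\ell_i^2\le7w^2$. Define the *fold*

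$$a_i(t)=\chi_i\min\big\{3(|t|-w)_+,\ \operatorname{dist}(t,\theta_i+2\ell_i\mathbb Z)\big\}.\tag{1}$$

It is 3-Lipschitz, is bounded in absolute value by $\ell_i$, and vanishes on $[-w,w]$. Put $a(u)=(a_i(u_i))_i$, and call $r(u)=u-a(u)$ the *residual*.

Each $a_i$ has constant sign, so $\langle a(u),a(v)\rangle\ge0$. Hence, for all $u$ and $v$,

$$|u-v|_2\le|r(u)-r(v)|_2+\sqrt{|a(u)|_2^2+|a(v)|_2^2}.\tag{2}$$

We control the first term by hashing and the second by a filter. For a nearly duplicate, both tests pass with the following probability.

**Lemma 3.** *Let $z=u-v$ with $|z|_2\le R$, and suppose that at most $901L$ coordinates satisfy $\max(|u_i|,|v_i|)>w$. For a constant $C_1$, with probability at least $\frac12e^{-\Phi(z)-C_1\Delta(z)}$,*

$$|r(u)-r(v)|_2^2\le16w^2T_w(z)\quad\text{and}\quad|a(u)|_2^2+|a(v)|_2^2\le(1+\epsilon/2)^2R^2 .$$

*Proof.* Let $H=\{i:|z_i|>w\}$, and fix $i\in H$. Write $\delta=|z_i|$ and $\{u_i,v_i\}=\{t_0,t_1\}$ with $|t_0|\le|t_1|$. Put $\mu=\min(\epsilon\delta/8,\ |t_0|+w)$. Call $i$ *good* if

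$$\chi_i=\operatorname{sign}(t_1-t_0),\qquad 2\delta\le\ell_i<4\delta,\qquad t_0-\chi_i\nu\in\theta_i+2\ell_i\mathbb Z\ \text{ for some }\nu\in[0,\mu].$$

Suppose $i$ is good. The distance term in (1) equals $\nu$ at $t_0$ and $\delta+\nu$ at $t_1$. For the other term,

$$3(|t_0|-w)\ge\nu-4w,\qquad 3(|t_1|-w)\ge\delta+|t_0|-3w\ge\delta+\nu-4w .$$

So $\chi_ia_i(t_0)\in[\nu-4w,\nu]$ and $\chi_ia_i(t_1)\in[\delta+\nu-4w,\delta+\nu]$. The residuals therefore differ by at most $4w$ in coordinate $i$, and

$$a_i(t_0)^2+a_i(t_1)^2\le(\delta+2\nu)^2\le(1+\epsilon/4)^2z_i^2 .$$

We next bound the probability that $i$ is good. The sign is right with probability $1/2$. The length is right with probability at least $(4\delta/w)^{-2}(\log_2(4\delta/w))^{-2}$. The admissible phases then form an arc of length $\mu$ modulo $2\ell_i$, on which $|\theta|\le\min(\ell_i,|t_0|+\mu)$. On this arc, $w+|\theta|\le5\delta$ always, and $w+|\theta|\le2\mu$ if $\mu=|t_0|+w$. For either value of $\mu$, the phase is right with probability at least $\epsilon/(80\ln(1+4\delta/w))$. Since $\delta^2/w^2=\beta s_i$, there is a constant $C'\ge1$ with

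$$\Pr[i\text{ is good}]\ge\frac1{C'(1+s_i)\,(e+\ln(1+s_i))^3}.$$

By independence, concavity and $|H|\le\beta T$, for nonempty $H$ we get

$$-\ln\Pr[\text{all }i\in H\text{ are good}]\le\Phi+(3+\ln C')\,|H|\ln\Big(e+\frac{\Phi}{|H|}\Big)\le\Phi+(3+\ln C')\beta\Delta .$$

For $i\notin H$, the residuals always differ by at most $4|z_i|$. Also, $\sum_{i\notin H}(a_i(u_i)^2+a_i(v_i)^2)$ has expectation at most $14w^2\cdot901L$. With probability at least $1/2$, independently of the folds in $H$, it is at most $(160w)^2L=(\epsilon R/4)^2$. Summing over all coordinates gives both inequalities. □

---

**Algorithm 1** Nearly Duplicate Search by Random Folding with Filtering (RFF)

**Input:** dataset $\mathcal D$, radius $R$, accuracy $\epsilon$, number of tables $K$.

*Preprocessing, independently for each table:*

1. Draw $\psi$, $h_1$, the folds, and a function $h_2$ from Lemma 1 with $\rho=\epsilon R/2$.
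2. Store each $x\in\mathcal D$, with landmark $y$, under the key $(y,h_2(r(x-y)))$.
3. Sort each bucket by $|a(x-y)|_2^2$.

*Query $q$, starting from $\mathcal M=\emptyset$, for each table:*

4. Find the landmark $y$ of $q$. If there is none, skip the table.
5. Open the bucket $(y,h_2(r(q-y)))$.
6. Add to $\mathcal M$ the prefix of objects with $|a(x-y)|_2^2\le(1+\epsilon/2)^2R^2-|a(q-y)|_2^2$.

**Return** $\mathcal M$.

---

**Theorem 4.** *There is a constant $C$ such that, with*

$$K(z)=L^C\exp\big(\Phi(z)+C\Delta(z)\big),$$

*the following holds for every $K\le N$ and every fixed query $q$. With probability at least $1-2N^{-2}$,*

*(i) $\mathcal M$ contains every $x\in\mathcal D$ with $|x-q|_2\le R$ and $K(x-q)\le K$;*

*(ii) every $x\in\mathcal M$ satisfies $|x-q|_2\le(1+\epsilon)R$.*

*The space is $O(Nm+K(N+m)L)$, and the expected preprocessing time is $O(KN(m+L)L)$. A query takes $O(K(m+L)L)$ time and returns $\mathcal M$ as at most $K$ prefixes of stored lists.*

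*Proof.* Take $C\ge\max(2\beta,\ 2C_0\beta+C_1,\ 2C_0+2)$. Let $x$ be as in (i), and let $z=x-q$. From $K(z)\le N$ we get $T_w(z)\le\beta T\le L/2$ and $L^{-C_0}e^{-C_0\beta T}\ge1/N$. In one table, the event of Lemma 2 thus has probability at least $\frac14L^{-C_0}e^{-C_0\beta T}$.

Given that event, apply Lemma 3 to $x-y$ and $q-y$. When its conclusion holds, $x$ passes the filter, and the squared distance between the residuals is at most $16w^2T_w(z)\le8w^2L$. Since $h_2$ has $\rho=320w\sqrt L$, Lemma 1(b) gives a collision with probability at least $L^{-C_0}e^{-C_0\beta T}$. So one table returns $x$ with probability at least

$$\tfrac18L^{-2C_0}e^{-\Phi-C\Delta}\ge3L/K .$$

All tables miss $x$ with probability at most $N^{-3}$, so (i) fails with probability at most $N^{-2}$.

Suppose that an object farther than $(1+\epsilon)R$ shares the landmark of $q$ and passes the filter. By (2), the two residuals are more than $\epsilon R/2$ apart. The independent function $h_2$ then gives a collision with probability at most $N^{-7}$. Hence (ii) fails with probability at most $KN\cdot N^{-7}\le N^{-5}$.

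The resource bounds follow from Lemma 1, using sorting and binary search on keys of $O(L)$ words. □

One answer can be read from any nonempty prefix, and listing all answers costs $O(K)$ per distinct object. If the required $K$ exceeds $N$, a linear scan meets the same time bound.

## Lower Bounds

### Compared Algorithms

A *bucket scheme* stores a random family of subsets of $\mathcal D$, called buckets, and assigns to each query some buckets to probe. It may depend on $\mathcal D$ arbitrarily, and computation is free. A *false positive* is an object farther than $cR$ from the query.

Let $\sigma$ be the expected total size of the buckets divided by $|\mathcal D|$. Let $\tau$ be the maximum, over queries, of the expected number of probed buckets plus the false positives in them, counted with multiplicity. The *cost* is $\max(\sigma,\tau)$. The scheme *detects* $z$ if, whenever $x-q$ equals $z$ up to permuting coordinates and adding zeros, $x$ lies in a bucket probed by $q$ with probability at least $1/2$.

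This model includes multi-table and multi-probe hashing, asymmetric filters and data dependent partition trees. Splitting the sorted lists of RFF into dyadic ranges makes it a bucket scheme of cost $O(KL)$. A linear scan has cost at most $N+1$.

### Datasets

Fix $z$ with $|z|_2\le R$, and split its nonzero coordinates into groups $z^{(1)},\dots,z^{(k)}$. Put $\varphi_g=\ln(L|z^{(g)}|_2^2/R^2)$, and let $\varphi$ be the average of the $\varphi_g$. Assume that every $\varphi_g\ge3$. By Jensen's inequality, $L/k\ge e^\varphi\ge2\varphi^2$. Define

$$B=\Big\lfloor\frac L{2k\varphi^2}\Big\rfloor\ge\frac L{4k\varphi^2},\qquad Q_g=\lceil e^{\varphi\varphi_g}\rceil .$$

For each group $g$ we create $B$ *blocks* of $Q_g$ *slots* each. A slot is a fresh set of coordinates that can hold $z^{(g)}$. An object places $z^{(g)}$ in exactly one slot of each block of each group $g$, and is zero elsewhere. The dataset consists of all $\prod_gQ_g^B\le e^{2Bk\varphi^2}\le N$ such objects. Its dimension is at most $|z|_0\,e^{O(\ln^2L)}$.

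A query is obtained from an object by emptying one block in each group, and we call the two a *pair*. Every pair has difference $z$, up to permutation and zeros. Each object is in $B^k$ pairs, and each query is in $\prod_gQ_g$ pairs.

**Lemma 5.** *On this dataset, every bucket scheme that detects $z$ has cost at least $\frac12\big(e^\varphi/(60c^2\varphi^2)\big)^k$.*

*Proof.* For each bucket $A$ probed by one of these queries, choose as its *center* $q_A$ such a query with the fewest false positives in $A$. Consider a pair $(x,q)$ such that $x\in A$ and $q$ probes $A$. We give it a *type* $I\subseteq[k]$ in $A$. If $|x-q_A|_2>cR$, the type is $\emptyset$. Otherwise, $I$ is the set of groups $g$ for which $x$ and $q_A$ differ in the block of group $g$ that is empty in $q$. Let $P_I$ be the expected fraction of pairs having type $I$ in some bucket. Detection gives $\sum_IP_I\ge1/2$.

First fix $q$ and $A$. An object paired with $q$ is determined by its slots in the empty blocks of $q$. If it is within $cR$ of $q_A$ and has type $I$, its slots for $g\notin I$ are those of $q_A$. There are thus at most $\prod_{g\in I}Q_g$ such objects. The remaining objects have type $\emptyset$, and by the choice of center their number is at most the number of false positives of $q$ in $A$. Summing over $q$ and $A$,

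$$P_I\le\tau\prod_{g\notin I}Q_g^{-1}\le\tau\exp\Big(-\varphi\sum_{g\notin I}\varphi_g\Big).\tag{3}$$

Next let $I\ne\emptyset$, and fix $A$ and an object $x\in A$ within $cR$ of $q_A$. Let $d_g$ be the number of blocks of group $g$ in which $x$ and $q_A$ differ. Each contributes at least $|z^{(g)}|_2^2$ to their squared distance. So the numbers $y_g=kd_ge^{\varphi_g}/(c^2L)$ sum to at most $k$, and $\prod_{g\in I}y_g\le e^k$. The fraction of the pairs of $x$ that have type $I$ in $A$ is at most $\prod_{g\in I}(d_g/B)$, and $d_g/B\le4c^2\varphi^2y_ge^{-\varphi_g}$. Summing over $x$ and $A$,

$$P_I\le\sigma\,(4ec^2\varphi^2)^k\exp\Big(-\sum_{g\in I}\varphi_g\Big).\tag{4}$$

Use (3) when $\sum_{g\notin I}\varphi_g\ge k$, which includes $I=\emptyset$, and use (4) otherwise. In both cases,

$$P_I\le\max(\sigma,\tau)\,(4e^2c^2\varphi^2)^ke^{-k\varphi}.$$

There are $2^k$ types and $8e^2<60$, which proves the lemma. □

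### Parameter Selection

It remains to choose the groups.

**Theorem 6.** *There is a constant $C$ such that for every $z$ with $|z|_2\le R$, some dataset of at most $N$ objects forces every bucket scheme that detects $z$ to have cost at least*

$$C^{-1}\exp\big(\max\{\Phi(z)-C\Delta(z),\ \Phi(z)/C\}\big).$$

*Proof.* Choose a constant $\Lambda\ge e^3$ such that $t-\ln(60c^2t^2)\ge t/2$ for all $t\ge\ln\Lambda$. Each coordinate with $s_i\ge\Lambda$ forms its own group. Pack the others greedily into groups whose sums of $s_i$ lie in $[\Lambda,2\Lambda)$. The remainder has sum below $\Lambda$ and joins any group. If no group was formed, then $\Phi<\Lambda$, and the trivial bound $\tau\ge1/2$ suffices.

Otherwise every $\varphi_g\ge\ln\Lambda$, and

$$k\le T,\qquad k\varphi\le\Phi\le k\varphi+3\Lambda k .$$

The first inequality holds because each group contributes at least 1 to $T$. The second uses $\ln\sum s_i\le\sum\ln(1+s_i)$ within each group. The third uses $\ln(1+s_i)\le1+\ln s_i$ when $s_i\ge\Lambda$, and $\ln(1+s_i)\le s_i$ otherwise. It follows that $k\ln\varphi\le k\ln(e+\Phi/k)\le\Delta$.

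By Lemma 5, the logarithm of twice the cost is at least $k\varphi-k\ln(60c^2\varphi^2)$. This is at least $\Phi-C\Delta$. By the choice of $\Lambda$, it is also at least $k\varphi/2\ge\Phi/(2+2\Lambda)$. □

### Results

For a class of differences of Euclidean norm at most $R$, let $K^*$ be the least cost of detecting all of them, in the worst case over dimensions and datasets of at most $N$ objects.

**Corollary 7.**

*(i) For the class $|z|_p\le\gamma R$, with fixed $0<p\le2$ and $\gamma\ge1$, we have $K^*=\exp(\Theta(L^{p/2}))$.*

*(ii) For $(R,S)$-nearly duplicates with $1\le S\le L$,*

$$\ln K^*=S\ln(1+L/S)\pm O\big(S\ln(e+\ln(1+L/S))+\ln L\big).$$

*In particular, $K^*=(L/S)^{(1+o(1))S}$ if $S\to\infty$ and $S=o(L)$.*

*(iii) We have $K^*=N^{o(1)}$ if and only if, uniformly over the class, deleting $o(L)$ coordinates of each difference leaves norm $o(R)$.*

*Proof.* We apply Theorems 4 and 6.

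(i) Since $\ln(1+s)\le(2/p)s^{p/2}$, every difference in the class has $\Phi\le(2/p)\gamma^pL^{p/2}$. The vector with $\lfloor L^{p/2}\rfloor$ entries equal to $R/\sqrt L$ belongs to the class and has $\Phi=\lfloor L^{p/2}\rfloor\ln2$.

(ii) We have $T\le S$ and, by concavity, $\Phi\le S\ln(1+L/S)$. Both are equalities for the vector with $S$ entries equal to $R/\sqrt S$.

(iii) The two theorems show that $K^*=N^{o(1)}$ exactly when $\sup\Phi=o(L)$. If deleting $k$ coordinates leaves norm $\eta R$, then $\Phi\le k\ln(1+L/k)+\eta^2L$. Conversely, at most $T\le2\Phi$ coordinates have $s_i>1$, and the others have total squared norm at most $2\Phi R^2/L$. □

**Table 1:** Time and space overhead for fixed $c>1$ in unrestricted dimension, omitting factors of $m$ and $\operatorname{polylog}N$.

| Promise besides $\lVert z\rVert_2\le R$ | Earlier bound | RFF and lower bound |
|---|---|---|
| $\lVert z\rVert_1=O(R)$ | $N^{1/(2c^2-1)+o(1)}$ | $\exp\Theta(\sqrt{\ln N})$ |
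| $\lVert z\rVert_p=O(R)$, $p<2$ | $N^{1/(2c^2-1)+o(1)}$ | $\exp\Theta((\ln N)^{p/2})$ |
| $\lVert z\rVert_0\le S$, $1\ll S\ll\ln N$ | $3^S\binom{\log N}{S}$, without enforcing $R$ | $(\ln N/S)^{(1+o(1))S}$ |

Theorem 6 concerns the recall of every nearly duplicate, and its queries have many answers. When the buckets are fixed before the data is sampled, the rate in Corollary 7(i) is needed even to find a unique answer. This follows from the hypercontractive argument of Andoni et al. (2017), applied with vanishing noise.

Let $m=\lceil16L\rceil$, $k=\lfloor(m/4c^2)^{p/2}\rfloor$ and $\delta=k/(2m)$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{0,2cR/\sqrt m\}^m$. Form $q$ by flipping each coordinate of $x_1$ independently with probability $\delta$. By Chernoff bounds, with probability $1-o(1)$ at most $k$ coordinates flip, and every other object differs from $q$ in more than $m/4$ coordinates. Then $|x_1-q|_2\le|x_1-q|_p\le R$, and all other objects are farther than $cR$.

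**Theorem 8.** *Let bucket $j$ store the objects in $A_j$ and be probed by the queries in $B_j$, where these subsets of the cube are fixed in advance. Let $\sigma$ be the expected number of buckets per object, and let $\tau$ be the expected number of probes plus retrievals of objects other than $x_1$. If $x_1$ is retrieved with probability at least $1/2$, then $\max(\sigma,\tau)\ge\exp(\Omega(L^{p/2}))$.*

*Proof.* Let $\alpha_j$ and $\beta_j$ be the uniform measures of $A_j$ and $B_j$. Then $\sigma=\sum_j\alpha_j$ and $\tau=\sum_j\beta_j(1+(N-1)\alpha_j)$. The two-function hypercontractive inequality (O'Donnell 2014) states that

$$\Pr[x_1\in A_j,\ q\in B_j]\le(\alpha_j\beta_j)^{1/(2-2\delta)}.$$

The right side is at most $(\alpha_j^{1+\delta}\beta_j)^{1/2}$. Also, $\alpha_j^\delta\le(N-1)^{-\delta}(1+(N-1)\alpha_j)$. Summing over $j$ and applying Cauchy–Schwarz gives $\frac12\le(N-1)^{-\delta/2}\sqrt{\sigma\tau}$. Since $\delta L=\Theta(L^{p/2})$, the claim follows. □

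## Conclusions

The cost of nearly duplicate search is governed by the log-sum penalty of the difference at scale $R/\sqrt{\ln N}$. Random folding attains this cost on arbitrary datasets, with no false positives with high probability. It gives subpolynomial query time and almost linear space under the $\ell_p$ promise for every $p<2$. The algorithm's guarantee is for each fixed query, and its constants have not been tuned for practice. The lower bounds apply to bucket schemes, and extending them to unrestricted data structures remains open.
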